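# How Much Lookahead Does a Teaching Set Construction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm builds a teaching set by repeatedly comparing all restrictions of a concept class $\mathcal C$ to $k$ labeled points. Compton, Pabbaraju and Zhivotovskiy (COLT 2015) showed that it fails when $k$ is a small fraction of the VC dimension $d$, and suggested that higher-order interactions may be unavoidable. We prove this for every algorithm, and determine the required order to within one. For $k\le d-1$, any randomized algorithm that commits to examples on the basis of exact $k$-point counts can be forced to use $\Omega_d(\log\log|\mathcal C|)$ examples, even when $d$ examples suffice for every concept. For $k\ge d+1$, the same information always determines an optimal teaching set. We also determine the performance of the greedy algorithm for large $k$. For $d\ll k\ll d^2$, its worst-case output has size $(1+o(1))dk$ and its approximation ratio is $(1+o(1))d$. Additional lookahead thus raises its worst-case output to order $d^3$, before a second phase transition at $k=\Theta(d^2)$ makes it optimal.

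## 1 Introduction

A basic question in learning theory is how few examples are needed to single out some concept of a finite class $\mathcal C$ of VC dimension $d$. A *sample* $\sigma$ is a set of labeled points of the domain $\mathcal X$, and $\mathcal C|_\sigma$ is the set of concepts consistent with it. The sample is *realized* if $\mathcal C|_\sigma$ is nonempty, and is a *teaching set* if $\mathcal C|_\sigma$ is a single concept. The least size of a teaching set is the best-case teaching dimension $\operatorname{TS}_{\min}$. Simon and Zilles (2015) asked, in an equivalent form, whether it is $O(d)$.

Kuhlmann (1999) proved that one example suffices when $d=1$. For general $d$, Moran et al. (2015) obtained $O(d2^d\log\log|\mathcal C|)$, Chen, Cheng and Tang (2016) obtained $O(d2^d)$, and Hu et al. (2017) obtained $\operatorname{TS}_{\min}\le 40d^2$. The quadratic order was recently shown to be optimal by Chen, Liang and Wang (2026) and by Hanneke and Shaeiri (2026); see also the announcement of Benevides et al. (2026).

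As Compton, Pabbaraju and Zhivotovskiy (2025) point out, these upper bounds come from one procedure.

> **Algorithm 1: Greedy$(\mathcal C,k)$.** While $|\mathcal C|>1$, choose a realized sample $\tau$ with $1\le|\tau|\le k$ that minimizes the size of $\mathcal C|_\tau$, preferring smaller samples in a tie. Add $\tau$ to the output and replace $\mathcal C$ by $\mathcal C|_\tau$.

They constructed classes of VC dimension at most $4k+1$ on which it returns $\Omega(\log\log|\mathcal C|)$ points. They took this as evidence that short teaching sets cannot be found from low-order interactions. Their lower bound, however, concerns one way of using those interactions. It leaves room for a better scoring rule, for randomization, and for algorithms that remember what they have seen. The following model allows all of these.

**Definition 1.** An *algorithm of order $k$* knows $\mathcal X$ and maintains a sample $\sigma$, initially empty. At each step it receives the *table* of the exact sizes of $\mathcal C|_{\sigma\cup\tau}$ for all samples $\tau$ with $|\tau|\le k$. Using all the tables so far, random bits and unlimited computation, it appends one labeled point to $\sigma$. It finishes when $\sigma$ is a teaching set.

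Greedy$(\cdot,k)$ has order $k$. As in that algorithm, examples are never withdrawn. Otherwise tables of order one could be used to explore the entire class.

We determine which order is needed, and how well the greedy algorithm uses large orders. The table lists worst-case output sizes, where $c>0$ is an absolute constant.

| | **Upper bound** | **Lower bound** |
|---|---|---|
| Best algorithm, $2\le k\le d-1$ | $O_d(\log\log\lvert\mathcal C\rvert)$; Moran et al. | $\Omega_d(\log\log\lvert\mathcal C\rvert)$; Theorem 2 |
| Best algorithm, $k\ge d+1$ | $\operatorname{TS}_{\min}$; Theorem 6 | $\operatorname{TS}_{\min}$; trivial |
| Greedy, $16d\le k\le cd^2$ | $O(dk)$; Theorem 7, after Hu et al. | $\Omega(dk)$; Theorem 10 |
| Greedy, $k\ge 40d^2$ | $\operatorname{TS}_{\min}$; Hu et al. | $\operatorname{TS}_{\min}$; trivial |

The first two rows are our main result. At order $d-1$, no algorithm has a guarantee depending on $d$ alone. At order $d+1$, one algorithm is optimal on every class, although we make no claim about its running time. We leave the single value $k=d$ open for $d\ge2$.

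The last two rows show that more greediness can be harmful. The output has the optimal order $d^2$ at $k=16d$ and at $k=40d^2$, but reaches order $d^3$ in between. Moreover, the greedy algorithm is optimal when $k=\operatorname{TS}_{\min}$, yet it can lose a factor of $(1-o(1))d$ when $k=\operatorname{TS}_{\min}-1$.

Sections 2 and 3 treat arbitrary algorithms, and Sections 4 and 5 treat the greedy algorithm. The appendices construct an auxiliary family of classes. Logarithms are base two unless written $\ln$.

## 2 Lower bound for $k\le d-1$

**Theorem 2 (Lower Bound for All Algorithms).** *Let $1\le k\le d-1$. For every sufficiently large $N$ there is a random concept class $\mathcal F_N$ on a fixed finite domain such that*

1. *$\mathcal F_N$ always has VC dimension at most $d$, and each of its concepts has a teaching set of size $d$,*
2. *the size of $\mathcal F_N$ is not random, and $\log\log|\mathcal F_N|=\Theta_d(N)$,*
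3. *with probability at least $1-1/N$, any given algorithm of order $k$ needs at least*
$$\frac{d-k}{4\log\frac{3d}{d-k}}\cdot\log\log|\mathcal F_N|$$
*examples to finish on $\mathcal F_N$.*

For $k\le d/2$ this bound is $\Omega(d\log\log|\mathcal F_N|)$. The proof uses the independence of evaluations of a random polynomial, as in Shamir's (1979) secret sharing. Hiding a partition that can only be uncovered one part at a time is an idea familiar from lower bounds for parallel search (Karp, Upfal and Wigderson, 1988).

**Construction of the class.** Set
$$K=\Big\lfloor\frac{d+k}{2}\Big\rfloor,\qquad g=\Big\lceil\frac{d}{d-K}\Big\rceil,\qquad \Lambda=dN^2,\qquad m_j=g^{N-j}\quad(1\le j\le N).$$
Then $k\le K<d$, and
$$2\le g\le \frac{3d}{d-k},\qquad 1-\frac1g\ge\frac Kd .\tag{1}$$

*Domain.* There are $\rho=d\Lambda^{N-1}$ *rows*, each with $m_1$ *positions*. The *depth* $\delta(a)$ of a position $a\in[m_1]$ is the largest $j\le N$ with $a\le m_j$. Fix a prime $q$ between $\rho m_1$ and $2\rho m_1$. Assign distinct elements $\xi_{r,a}\in\mathbb F_q$ to all pairs of a row $r$ and a position $a$. The domain is $\mathcal X=[\rho]\times\mathbb F_q^{m_1}$.

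*Concept class.* Each row has a *level* $\ell(r)\in[N]$. We choose $\ell$ uniformly among the functions for which, for every $j$, exactly $d\Lambda^{N-j}$ rows have level at least $j$. This is the only randomness in the construction.

A *parameter* is a tuple $P=(P_1,\dots,P_N)$ of polynomials over $\mathbb F_q$ with $\deg P_j<Km_j$. The *reading* of row $r$ under $P$ is the vector
$$\Big(P_{\min\{\ell(r),\,\delta(a)\}}(\xi_{r,a})\Big)_{a\in[m_1]} .$$
The concept $c_P$ labels $(r,v)$ by 1 exactly when the reading of row $r$ is $v$. The class $\mathcal F_N$ consists of all the $c_P$.

The number of evaluations of $P_j$ in the reading of row $r$ is
$$\begin{cases}(1-1/g)\,m_j&\text{if } j<\ell(r),\\ m_j&\text{if } j=\ell(r),\\ 0&\text{if } j>\ell(r).\end{cases}\tag{2}$$

**VC dimension of the concept class.** Rows of a high level make the lower levels redundant.

**Claim 3.** *The readings of any $d$ rows of level at least $j$ determine $P_1,\dots,P_j$.*

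*Proof.* Let $i\le j$. By (1) and (2), these readings contain at least $d(1-1/g)m_i\ge Km_i$ evaluations of $P_i$, all at distinct field elements. They determine a polynomial of degree less than $Km_i$. ∎

In particular, the $d$ rows of level $N$ determine $P$. Distinct parameters therefore give distinct concepts, and each concept is taught by its $d$ positive points in these rows.

Suppose that $d+1$ points were shattered. Some concept labels them all by 1, so they lie in different rows. Let $x$ be one whose row has the lowest level. By Claim 3, labeling the other $d$ points by 1 determines the reading of the row of $x$, and hence the label of $x$. This contradiction proves Part 1.

**Size of the concept class.** We have $\log|\mathcal F_N|=K(m_1+\dots+m_N)\log q$. The sum lies between $g^{N-1}$ and $2g^{N-1}$, and $\log q=O_d(N\log N)$. Hence
$$\log\log|\mathcal F_N|=N\log g+O_d(\log N),\tag{3}$$
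which proves Part 2.

**Size of teaching set.** *Intuition.* The algorithm needs rows of level $N$, which are very rare. All rows of level at least $j$ look alike until it has committed to $K-k+1$ of them. It makes those commitments blindly, so with high probability they land in level exactly $j$. The same happens at the next level.

For $j\in[N]$ write $\ell_j=\min\{\ell,j\}$. For a sample $\sigma$, let $n_j(\sigma)$ be the number of parameters $P$ that are consistent with $\sigma$ when the readings are computed with $\ell_j$ in place of $\ell$. This number depends on $\ell$ only through $\ell_j$.

**Claim 4 (Higher levels are invisible).** *If $\sigma$ touches at most $K$ rows of level at least $j$, then $\mathcal F_N|_\sigma$ has size $n_j(\sigma)$.*

*Proof.* Choose $P$ uniformly at random. It suffices to show that the readings of the touched rows have the same joint distribution under $\ell$ and under $\ell_j$.

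Call an entry $(r,a)$ of a touched row *high* if $\min\{\ell(r),\delta(a)\}\ge j$. Every other entry is the same evaluation of one of $P_1,\dots,P_{j-1}$ under both level functions.

Under $\ell$, the high entries are evaluations of $P_j,\dots,P_N$. By (2), at most $Km_i$ of them are evaluations of $P_i$. Under $\ell_j$, they are at most $Km_j$ evaluations of $P_j$. Any $Km_i$ evaluations of $P_i$ at distinct elements are independent and uniform. So in both cases the high entries are independent, uniform, and independent of $P_1,\dots,P_{j-1}$. ∎

**Lemma 5.** *Let $h=K-k+1$. With probability at least $1-1/N$, an algorithm of order $k$ does not finish on $\mathcal F_N$ with fewer than $hN$ examples.*

*Proof.* Fix the random bits of the algorithm. We may assume that each step appends a new point, and that the algorithm makes some fixed choice whenever it would halt or be undefined. Divide the first $hN$ steps into $N$ periods of $h$ steps.

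In the *ideal run*, at every step of period $j$ we give the algorithm the numbers $n_j(\sigma\cup\tau)$ in place of the true table. Since $\ell_j$ determines $\ell_1,\dots,\ell_{j-1}$, every row chosen in period $j$ of this run is a function of $\ell_j$.

Let $j<N$. Given $\ell_j$, the rows of level greater than $j$ form a uniformly random $1/\Lambda$ fraction of the rows of level at least $j$. Each row chosen in period $j$ thus has level greater than $j$ with probability at most $1/\Lambda$. By a union bound, with probability at least $1-hN/\Lambda\ge1-1/N$, the following holds for all $j$: every row chosen in period $j$ of the ideal run has level at most $j$. Assume this event.

Just before any step of period $j$, the sample $\sigma$ touches at most $h-1=K-k$ rows of level at least $j$, since all of them were chosen in the current period. Thus $\sigma\cup\tau$ touches at most $K$ such rows whenever $|\tau|\le k$. By Claim 4, the ideal table is the true table. By induction on the steps, the real run coincides with the ideal run.

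After fewer than $hN$ steps, $\sigma$ therefore touches at most $K-k<K$ rows of level $N$. Each of these rows reads $m_N=1$ evaluation of $P_N$, and no other row reads any. Some nonzero polynomial of degree less than $K$ vanishes at all these evaluation points. Adding it to $P_N$ changes the concept and preserves all labels on $\sigma$. Hence $\sigma$ is not a teaching set. ∎

Finally, $h\ge(d-k)/2$, and (3) gives $\log\log|\mathcal F_N|\le2N\log g$ for large $N$. Together with (1) and Lemma 5, this proves Part 3 and completes the proof of Theorem 2.

## 3 Upper bound for $k\ge d+1$

Above order $d$, nothing can be hidden. The reason is a parity argument from the theory of null designs (Frankl and Pach, 1983).

**Theorem 6 (Order $d+1$ Suffices).** *If $\mathcal C$ has VC dimension at most $d$, then no other class on $\mathcal X$ has the same initial table of order $d+1$. Consequently, a deterministic algorithm of order $d+1$ returns a teaching set of size exactly $\operatorname{TS}_{\min}$ on every such class.*

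*Proof.* Suppose that $\mathcal C'\ne\mathcal C$ has the same table. Let $Y\subseteq\mathcal X$ be minimal such that some labeling of $Y$ is consistent with different numbers of concepts in the two classes. Such a set exists because $\mathcal X$ itself qualifies. Since the tables agree, $|Y|\ge d+2$.

For $u\in\{0,1\}^Y$, let $f(u)$ be the number of concepts of $\mathcal C$ consistent with $u$, minus the corresponding number for $\mathcal C'$. If $u$ and $u'$ differ at one point, minimality gives $f(u)+f(u')=0$. As $f$ is not identically zero, it is positive on all labelings of one parity. So $\mathcal C$ realizes all these labelings, and it shatters $Y\setminus\{y\}$ for any $y\in Y$. This set has at least $d+1$ points, a contradiction.

The algorithm recovers $\mathcal C$ from its first table by exhaustive search, and appends the points of a smallest teaching set. ∎

## 4 Upper bound for the greedy algorithm with $k\ge16d$

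We adapt the exchange argument of Hu et al. (2017). Taking several points from each round gives the sharp leading constant.

**Theorem 7 (Number of Rounds).** *Let $\mathcal C$ have VC dimension at most $d$, where $d\ge1$, and let $k\ge16d$. Then Greedy$(\mathcal C,k)$ makes at most*
$$\min\Big\{8d,\;1+d+O\Big(\frac{d}{\log(k/d)}\Big)\Big\}$$
*rounds.*

Suppose that the algorithm makes $R$ rounds. Let $\tau_i$ be the sample chosen in round $i$, and let $\mathcal C=\mathcal C_0\supset\dots\supset\mathcal C_R$ be the successive classes. A concept *flips* a point of $\tau_i$ if it disagrees with $\tau_i$ there.

**Claim 8.** *Let $1\le i<R$, and let $\sigma$ be realized by $\mathcal C_i$. Then at least $k-|\sigma|$ points of $\tau_i$ are flipped by some concept of $\mathcal C_{i-1}|_\sigma$.*

*Proof.* Add all such points to $\sigma$, with their labels from $\tau_i$, and call the result $\sigma'$. Then $\emptyset\ne\mathcal C_{i-1}|_{\sigma'}\subseteq\mathcal C_i$. Suppose that $|\sigma'|<k$. If the inclusion is strict, then $\sigma'$ was a better choice than $\tau_i$. If it is an equality, we get a better choice by adding a point on which two concepts of $\mathcal C_i$ differ. Such a point exists because $i<R$. Hence $|\sigma'|\ge k$. ∎

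**Claim 9.** *If $r<R$ and $t\ge1$ are integers with $rt\le k/2$, then $\mathcal C$ realizes at least $(1+t/2)^r$ labelings of some set of at most $rt$ points.*

*Proof.* We build the set for $i=r,r-1,\dots,1$, starting from the empty set. Suppose that $|Y|\le(r-i)t$, and let $\Pi$ be the set of labelings of $Y$ realized by $\mathcal C_i$. We choose points $x_1,\dots,x_t$ of $\tau_i$ in turn.

Given $x_1,\dots,x_{j-1}$, extend each $\pi\in\Pi$ by the labels of $\tau_i$ on these points. The extension is realized by $\mathcal C_i$ and has size at most $k/2$. By Claim 8, at least half of the points of $\tau_i$ can be flipped in $\mathcal C_{i-1}$ consistently with it. By averaging, some point $x_j$ can be flipped in this way for at least half of $\Pi$.

Classify the labelings of $Y\cup\{x_1,\dots,x_t\}$ by their restriction to $Y$ and by the first flipped $x_j$, if there is one. This shows that $\mathcal C_{i-1}$ realizes at least $(1+t/2)|\Pi|$ of them. ∎

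*Proof of Theorem 7.* By the Sauer–Shelah lemma, $\mathcal C$ realizes at most $(8et)^d$ labelings of any set of at most $8dt$ points. If $R>8d$, then Claim 9 with $r=8d$ and $t=1$ gives $1.5^8\le8e$, which is false. So $R\le8d$.

We may now apply Claim 9 with $r=R-1$ and $t=\lfloor k/(16d)\rfloor$. It gives
$$(1+t/2)^{R-1}\le(8et)^d\le\big(16e\,(1+t/2)\big)^d .$$
Therefore $R-1\le d+d\ln(16e)/\ln(1+t/2)$. ∎

## 5 Lower bound for the greedy algorithm with large $k$

**Theorem 10 (Lower Bound for Large $k$).** *There is a constant $\gamma$ such that for all $k,N\ge1$ there is a finite class $\mathcal G_N$ with the following properties:*

1. *$\mathcal G_N$ has VC dimension at most $N+\gamma\sqrt k$,*
2. *$\operatorname{TS}_{\min}(\mathcal G_N)=k+1$,*
3. *Greedy$(\mathcal G_N,k)$ returns $kN+1$ points, and the concept it reaches has no smaller teaching set.*

We follow Compton et al. (2025) in dividing the domain into *heads*, on which the algorithm wastes its examples, and a *tail*, which makes every other choice unattractive. Their tail uses VC dimension of order $k$. We need one that uses only order $\sqrt k$.

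**Lemma 11 (Tail classes).** *For all $k,W^*\ge1$ there are nonempty classes $\mathcal B(1)\subseteq\dots\subseteq\mathcal B(W^*)$ on a finite domain such that*

1. *$\mathcal B(W^*)$ has VC dimension $O(\sqrt k)$, with an absolute implied constant,*
2. *the size of $\mathcal B(W)$ depends only on $k$ and $W$,*
3. *every sample of at most $k$ points that is realized by $\mathcal B(W)$ is consistent with at least $W$ of its concepts.*

The case $W=2$ is the known quadratic lower bound on $\operatorname{TS}_{\min}$. Appendix A proves the lemma by extending the construction of Chen, Liang and Wang (2026).

**Construction of the class.** We identify concepts with sets.

*Domain.* The domain consists of heads $H_1,\dots,H_N$ with $k$ points each, a set $E$ of $k+1$ further points, and the domain of Lemma 11.

*Concept class.* Let $\mathcal A_0=\{\emptyset\}$. For $i\ge1$, let $\mathcal A_i$ consist of the subsets of $H_1\cup\dots\cup H_i$ with exactly one point in $H_i$ and at most one in each other head. Define
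$$\mathcal D_i=\big\{\{e\}\cup A\cup B:\ e\in E,\ A\in\mathcal A_i,\ B\in\mathcal B_i\big\}.$$
Here $\mathcal B_0$ consists of one concept of $\mathcal B(1)$, and for $i\ge1$,
$$\mathcal B_i=\mathcal B(W_i),\qquad W_i=1+\sum_{j<i}|\mathcal D_j| .$$
By Part 2 of Lemma 11, we can compute all the $W_i$ first and then take $W^*=W_N$. Let $c^*$ be a member of $\mathcal D_N$ with its point of $E$ removed. We set $\mathcal G_N=\{c^*\}\cup\mathcal D_0\cup\dots\cup\mathcal D_N$.

**VC dimension of the concept class.** A shattered set contains at most one point of $E$, at most one point of each head, and $O(\sqrt k)$ tail points. This proves Part 1.

**Size of teaching set.** Let $i\ge1$, and suppose that the current class is $\mathcal D_0\cup\dots\cup\mathcal D_i$, together with $c^*$ if $i=N$. Labeling all of $H_i$ by 0 leaves $\mathcal D_0\cup\dots\cup\mathcal D_{i-1}$, which has $W_i-1$ concepts. We show that any other realized sample $\tau$ with $|\tau|\le k$ leaves more.

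Some concept $\{e\}\cup A\cup B$ in some $\mathcal D_j$ with $j\le i$ is consistent with $\tau$. Indeed, if $c^*$ is consistent with $\tau$, we can add to it a point of $E$ that $\tau$ does not label.

If $j<i$, then $\tau$ labels no point of $H_i$ by 1. Since $|\tau|\le k$ and $\tau$ is not the all-zero labeling of $H_i$, some point of $H_i$ is unlabeled. We add that point to $A$. In either case we now have $A\in\mathcal A_i$ and $B\in\mathcal B_i$. By Lemma 11, at least $W_i$ members of $\mathcal B_i$ agree with $B$ on the tail points of $\tau$. So $\tau$ leaves at least $W_i$ concepts.

The algorithm therefore labels $H_N,\dots,H_1$ by 0 and arrives at $\mathcal D_0$. One point of $E$ then finishes the run, for a total of $kN+1$ points.

Adding any head point to the final concept gives another concept of $\mathcal G_N$, and so does moving its point in $E$. Every teaching set for it must thus contain all the head points and a point of $E$. This proves Part 3.

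Labeling $E$ by 0 teaches $c^*$. There is no teaching set of size at most $k$, since the algorithm does not finish in its first round. This proves Part 2 and completes the proof of Theorem 10.

**Corollary 12.** *There is a constant $c>0$ such that, over classes of VC dimension at most $d$ and for $16d\le k\le cd^2$, the worst-case output size of Greedy$(\cdot,k)$ is $\Theta(dk)$ and its worst-case ratio to $\operatorname{TS}_{\min}$ is $\Theta(d)$. If $k/d\to\infty$ and $k/d^2\to0$, these quantities are $(1+o(1))dk$ and $(1+o(1))d$.*

*Proof.* For the lower bounds, take $c=1/(4\gamma^2)$ and $N=\lfloor d-\gamma\sqrt k\rfloor$ in Theorem 10. The upper bounds follow from Theorem 7. For the ratio, note that the output is optimal when $\operatorname{TS}_{\min}\le k$, and that otherwise the ratio is at most the number of rounds. ∎

## Appendix A. Proof of Lemma 11

The routes, acceptance rules and anchor argument below are due to Chen, Liang and Wang (2026). We change their address sets so that the classes are nested and every replacement can be made in $W$ ways. We cite only the existence of their acceptance rule, and give the rest of the argument in full.

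**Acceptance rules.** Let $L=n^2$, and divide the *heights* $1,\dots,L$ into $n$ consecutive blocks of size $n$. Fix a finite set $Q$ of *colors*. A *jump* is a pair $(i,c)\in[L]\times Q$. A *word* is a sequence of jumps of strictly increasing heights, and $U_{>i}$ is the part of a word $U$ above height $i$. A *tag* is an element of $\mathbb Z_3^L$.

An *acceptance rule with bound $b$* specifies which tags accept which words, subject to four conditions.

* **(R1)** Every tag accepts the empty word, and every suffix of a word that it accepts.
* **(R2)** If $U$ lies below height $i$ and has no jump in the block of $i$, then a tag accepts $U(i,c)$ exactly when it accepts $U$.
* **(R3)** Given a height $i$ and fewer than $n$ pairs $(z,U)$ with $U$ below $i$, there is a color $c$ such that, in each pair, $z$ accepts $U(i,c)$ exactly when it accepts $U$.
* **(R4)** Let $Z$ be a set of $b$ distinct tags. Let $(z_j,U_j)_{j\in[b]}$ be pairs of a tag and a nonempty word, and let $i_j$ be the top height of $U_j$. For a word $V$, put $\lambda_j(V)=1$ if $V$ has no jump at $i_j$ and $z_j$ accepts $U_jV_{>i_j}$, and put $\lambda_j(V)=0$ otherwise. As $V$ ranges over the words accepted by all of $Z$, the vectors $(\lambda_j(V))_{j\in[b]}$ do not exhaust $\{0,1\}^b$.

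**Fact 13** (Chen, Liang and Wang, 2026; Definition 3.6, and the estimates of Sections 5 and 6 combined through their inequality (2)). *There is a constant $B$ such that, for every sufficiently large ninth power $n$, there is an acceptance rule with $n^4$ colors and bound $b=Bn$.*

We take the least such $n$ with $n^2>k$, so that $b=O(\sqrt k)$.

**Construction of the classes.** For $W\le W^*$ let $Y_0(W)=\{*\}$, and for $i\in[L]$ let
$$M_i(W)=Y_{i-1}(W)\times Q\times[W],$$
$$A_i(W)=\mathbb Z_3\times M_i(W)\times2^{M_i(W)\times M_i(W)},\qquad Y_i(W)=A_i(W)\times Y_{i-1}(W).$$
These sets increase with $W$. The elements of $A_i(W^*)$ are the *addresses* at height $i$. The *branches* of an address $a=(\beta,t,v)$ are the addresses
$$\big(\beta+1,\ u,\ v\,\triangle\,\{(t,u)\}\big),\qquad u\in M_i(W^*).$$
Let $\Gamma(a)$ consist of $a$ and its branches. We use two properties.

**(S1)** For $p=(\beta,u,v)\in A_i(W)$ and $t\in M_i(W)$, the address $(\beta-1,t,v\triangle\{(t,u)\})$ lies in $A_i(W)$ and has $p$ as a branch.

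**(S2)** Two distinct addresses lie in $\Gamma(a)$ for at most one $a$. If their first coordinates differ, these are $\beta$ and $\beta+1$ for a unique $\beta\in\mathbb Z_3$, and $a$ is the one with $\beta$. Otherwise both are branches, with second coordinates $u\ne u'$. The symmetric difference of their third coordinates is $\{(t,u),(t,u')\}$, which determines $t$ and then $a$.

The domain is $Y_L(W^*)$. A point $x=(x_L,\dots,x_1)$ has a tag $z_x$, formed by the first coordinates of its addresses.

For $R\in Y_L(W^*)$, the *route* of $x$ under $R$ starts in state $R$ and descends through the heights. Suppose that at height $i$ its state is $(a,y)$, where $a=(\beta,(y',c,w),v)$.

* If $x_i=a$, the next state is $y$.
* If $x_i$ is a branch of $a$, the route records the jump $(i,c)$, and the next state is $y'$.
* Otherwise the route fails.

Put $f_R(x)=1$ if the route does not fail and $z_x$ accepts its word of recorded jumps, and put $f_R(x)=0$ otherwise. Let $\mathcal B(W)=\{f_R:R\in Y_L(W)\}$.

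**Size of the classes.** We have $f_R(R)=1$. If $R\ne R'$, their addresses at the top height where they differ cannot be branches of each other. So $f_R(R')=0$ or $f_{R'}(R)=0$, and $f_R\ne f_{R'}$. Hence $|\mathcal B(W)|=|Y_L(W)|$, which proves Part 2.

**Size of the restrictions.** Let $R=(R_L,\dots,R_1)\in Y_L(W)$, and let $S$ be a set of at most $k<n^2$ points. For $x\in S$, let $j(x)$ be the top height at which $x$ differs from $R$, with $j(R)=0$. Some block $I$ contains $j(x)$ for fewer than $n$ points of $S$. Choose $i\in I$ different from every $j(x)$.

Write $R_{<i}=(R_{i-1},\dots,R_1)$. For $c\in Q$ and $w\in[W]$, apply (S1) with $p=R_i$ and $t=(R_{<i},c,w)$. Substituting the resulting address for $R_i$ gives an element $R^{c,w}\in Y_L(W)$.

If $j(x)>i$, the route of $x$ fails or takes a branch before it reads the changed address. A branch discards the old state, so the label of $x$ is unchanged.

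If $j(x)<i$, the new route jumps at height $i$ into the state $R_{<i}$ and continues as before. Either both routes fail, or the word changes from $U$ to $U(i,c)$. In the latter case $U$ is empty or has top height $j(x)$. By (R2), the label can change only if $j(x)\in I$. This leaves fewer than $n$ points, and (R3) gives a color $c$ that preserves all their labels.

The $W$ concepts $f_{R^{c,w}}$, $w\in[W]$, thus agree with $f_R$ on $S$. This proves Part 3.

**VC dimension of the classes.** Suppose that a set $S$ of size $2b+2$ is shattered, and fix $R$ with $f_R=1$ on $S$. Call all the points of $S$ *active*, and descend through the heights. The active points always share their addresses above the current height $i$. Their routes under $R$ therefore arrive in a common state, whose first address we call $a_i$.

* **(a)** If all active points have the same address at height $i$, continue.
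* **(b)** Otherwise, if some have address $a_i$, *retire* the others and continue.
* **(c)** Otherwise, declare two active points with different addresses to be *anchors*, retire the rest, and stop.

If (c) never occurs, the one point that remains active is the anchor. At least $2b$ points are retired. A point $x$ retired at height $i_x$ jumps there under $R$. Let $U_x$ be the part of its word at heights at most $i_x$.

Consider any $R'$ for which the anchors are positive. Let $V'$ be the word of an anchor under $R'$, restricted to the heights above the stopping height if (c) occurred. We claim that for every retired $x$,
$$f_{R'}(x)=1\iff V'\text{ has no jump at }i_x\text{ and }z_x\text{ accepts }U_xV'_{>i_x}.\tag{4}$$

To see this, put $i=i_x$. Above height $i$, the point $x$ follows the anchors and records $V'_{>i}$. It arrives in a state with some first address $a'$.

If $a'=a_i$, then $V'$ has no jump at $i$. The point $x$ takes the same branch as under $R$, and records $U_x$. So (4) holds. In case (c) we always have $a'=a_i$, by (S2) applied to the two anchors.

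In case (b) with $a'\ne a_i$, the anchors have address $a_i\in\Gamma(a')$ and jump at $i$. Both $a_i$ and $x_i$ lie in $\Gamma(a_i)$, so (S2) gives $x_i\notin\Gamma(a')$. The route of $x$ fails, and (4) holds again.

Next, retired points have distinct tags. Two points of $S$ with the same tag have the same word under $R$, because the tag decides at each height whether the route branches, and all branches lead to the same state and color. If they were retired at different heights, only one of them would jump at the greater height. So they would have the same $i_x$ and $U_x$. By (4) their labels would then agree whenever the anchors are positive, which contradicts shattering.

Take $2b$ retired points and sort them by $i_x$. Let $Z$ be the set of tags of the lower $b$ points, and let $e$ be the greatest height at which one of these was retired. Given any labeling of the upper $b$ points, choose $R'$ that realizes it and is positive on the anchors and the lower points. Put $V=V'_{>e}$.

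By (4) and (R1), all tags in $Z$ accept $V$. By (4) for a lower point retired at $e$, the word $V'$ has no jump at $e$. For the upper points, (4) therefore remains true with $V$ in place of $V'$. Every vector in $\{0,1\}^b$ arises in this way, contradicting (R4). The VC dimension is thus at most $2b+1$, which proves Part 1. ∎

## Appendix B. A self-contained acceptance rule

A simplified version of the argument behind Fact 13 gives the bound $b=\lceil40n\ln n\rceil$ for every $n\ge3$. Without citing Fact 13, Theorem 10 therefore holds with VC dimension $N+O(\sqrt k\log(2k))$, and the asymptotic formulas of Corollary 12 hold for $d\ll k\ll d^2/\log^2d$.

**Construction of the rule.** Take $Q=[n]$. An *edge* of a word is a pair of consecutive jumps in the same block. Choose a uniformly random color $\phi(z,\kappa)$, independently for every tag $z$ and every sequence $\kappa$ of $2n$ edges. If an edge of a word has at least $2n$ earlier edges, the $2n$ edges just before it form its *key*. A tag $z$ accepts the word unless some edge with key $\kappa$ has an upper jump of color $\phi(z,\kappa)$.

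Passing to a suffix only removes tests, which gives (R1). Appending a jump adds at most one edge, and none in the situation of (R2). Each pair in (R3) thus excludes at most one of the $n$ colors. For (R4), it suffices to choose $\phi$ so that any $b$ distinct tags accept fewer than $2^b$ words in common.

**Counting the accepted words.** A *segment* is a list of $3n$ consecutive edges of a word. There are at most $n^{18n}$ segments. The last $n$ edges of a segment have $n$ distinct keys, each of which contains the middle third of the segment.

Call a segment *good* for a set $Z$ of $b$ tags if these $n$ edges pass the tests of all tags in $Z$. This has probability $(1-1/n)^{bn}\le e^{-b}$, independently for segments with disjoint sets of keys. The probability that some $Z$ has $3L$ good segments with pairwise disjoint sets of keys is at most
$$3^{Lb}\big(n^{18n}e^{-b}\big)^{3L}\le3^{Lb}e^{-3Lb/2}<1 .$$
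Fix a $\phi$ for which this does not happen.

For any $Z$, a maximal family of good segments with disjoint sets of keys has fewer than $3n^3$ keys in total, and every good segment uses one of them. A key and its position determine the middle third. The good segments therefore have at most $3n^4$ distinct middle thirds.

In a word accepted by all of $Z$, every segment is good. Its list of edges has one of at most $n^2$ lengths. Cut the list into consecutive pieces of length $n$, the last possibly shorter. Every piece except the first and the last two is the middle third of a good segment. Finally, the word is determined by its edges and by at most one jump in each block without edges. The number of such words is thus at most
$$n^2\cdot(3n^4)^n\cdot n^{18n}\cdot(n^2+1)^n\le n^{27n}<2^b .$$
This proves (R4). ∎
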